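# An Exact Criterion on Nonincreasing Parameters in the Explicit Viscosity Method for Triple Hierarchical Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Ansari, and Wen obtained the solution of a triple hierarchical variational inequality as an iterated limit of an implicit two-parameter net, under an assumption (A) on the fixed point sets of the mappings $tV+(1-t)T$. Under the same assumption, we reach the solution by a single explicit sequence. We also determine exactly which nonincreasing null parameter sequences give strong convergence for all such problems. For $s_n=(n+1)^{-a}$ and $t_n=(n+1)^{-b}$ with $a,b>0$, the criterion is $b<a\le(1+b)/2$. Whenever the criterion is violated, the method fails on a problem in $\mathbb R^3$ that satisfies (A). No error bound, compactness, or boundedness of the iterates is assumed, and the iterated limit theorem follows as a consequence.

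## 1. Introduction and Formulations

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_C$ be the metric projection onto $C$. Given nonexpansive mappings $T,V:C\to C$, the hierarchical variational inequality problem asks for $x\in\operatorname{Fix}(T)$ with

$$\langle (I-V)x,\,y-x\rangle\ge0,\quad\forall y\in\operatorname{Fix}(T).\tag{1.1}$$

Its solution set $S$ is closed and convex, and we always assume that $S\ne\emptyset$.

Let $F:C\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, and let $f:C\to H$ be $L$-Lipschitzian. Fix $0<\mu<2\eta/\kappa^2$ and $\gamma\ge0$ with $\gamma L<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. The triple hierarchical variational inequality problem (THVIP) asks for $x^*\in S$ with

$$\langle(\mu F-\gamma f)x^*,\,x-x^*\rangle\ge0,\quad\forall x\in S.\tag{1.2}$$

It has exactly one solution, which is denoted by $x^*$ throughout.

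For $s,t\in(0,1)$, put

$$W_t=tV+(1-t)T,\qquad \Phi_{s,t}=P_C\big[s\gamma f+(I-s\mu F)W_t\big],$$

and let $x_{s,t}$ be the fixed point of the contraction $\Phi_{s,t}$. Extending work of Moudafi and Maingé [2] and Xu [3], Ceng, Ansari, and Wen [1, Theorem 3.3] proved that $\lim_{t\to0}\lim_{s\to0}x_{s,t}=x^*$ in norm, provided that

$$\operatorname{Fix}(W_t)\ne\emptyset\ \ \forall t\in(0,1),\qquad \lim_{t\to0}\operatorname{dist}\big(v,\operatorname{Fix}(W_t)\big)=0\ \ \forall v\in S.\tag{A}$$

Cianciaruso, Colao, Muglia, and Xu [4] showed that the unrestricted joint limit need not exist. Convergence along curves with $t/s\to\infty$ was treated by Zeng, Wen, and Yao [5]. All these methods are implicit.

The explicit counterpart of the net is

$$x_1\in C,\qquad x_{n+1}=P_C\big[s_n\gamma f(x_n)+(I-s_n\mu F)W_{t_n}x_n\big].\tag{1.3}$$

Iterations of this kind were studied by Maingé and Moudafi [6], Marino and Xu [7], and Shafiei, Kungurtsev, and Marecek [8]. When $T$ and $V$ have no common fixed point, the strong convergence theorems known to us rest on an error bound at the lowest level. Recent diagonal methods for related problems use conditions of Attouch–Czarnecki type [9, 10]. The next example shows that (A) does not imply a Hölder error bound.

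*Example 1.1.* Let $C=H$ and $\|e\|=1$. Let $D$ be a closed convex set on which $\langle\cdot,e\rangle$ attains the minimum value $1$, and let $D_0$ be the set of minimizers. Take a nondecreasing $1$-Lipschitzian function $\rho$ whose zero set is $(-\infty,0]$, and define $Tx=x-\rho(\langle x,e\rangle)e$ and $V=P_D$. Then $S=D_0-e$ and $\operatorname{Fix}(T)\cap\operatorname{Fix}(V)=\emptyset$.

If $r_t\in(0,1)$ solves $(1-t)\rho(r)=t(1-r)$, then $S+r_te\subset\operatorname{Fix}(W_t)$ and $r_t\to0$ as $t\to0$. So (A) holds. If $\rho$ vanishes to infinite order at $0$, then $T$ has no Hölder error bound near any point of $S$.

In this paper, we determine the parameters for which (1.3) solves every problem satisfying (A). **Throughout, $\{s_n\}$ and $\{t_n\}$ are nonincreasing sequences in $(0,1)$ that tend to zero.** An *interval* is a nonempty finite set of consecutive positive integers. For an interval $J$, put

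$$s(J)=\sum_{n\in J}s_n,\qquad t(J)=\sum_{n\in J}t_n,\qquad c(J)=\min_{r\in\mathbb R}\sum_{n\in J}|t_n-r|.$$

We call the parameters *admissible* if the following two conditions hold.

**(C1)** $s(I_k)\to0$ for every sequence of intervals with $\min I_k\to\infty$ and $\sup_k t(I_k)<\infty$.

**(C2)** There are a partition of $\mathbb N$ into consecutive intervals $J_1,J_2,\dots$ and an integer $M\ge1$ such that

$$\sup_k c(J_k)<\infty,\qquad \inf_{k\ge0}s(J_{k+1}\cup\dots\cup J_{k+M})>0.$$

Condition (C1) holds if $s_n=o(t_n)$. Condition (C2) implies $\sum s_n=\infty$, and it says that $\{t_n\}$ is close to a step sequence with few jumps. Our main result, Theorem 3.3, states that admissibility is necessary and sufficient for (1.3) to converge strongly to $x^*$ on all problems satisfying (A).

## 2. Preliminaries

We write $B=I-V$, $G=\mu F-\gamma f$, and $\beta=\tau-\gamma L>0$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The first lemma is elementary.

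**Lemma 2.1.** *For $x,y\in H$ and $t\in[0,1]$,*

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2,\tag{2.1}$$

$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle.\tag{2.2}$$

*If $U:C\to C$ is nonexpansive and $x,y\in C$, then*

$$\langle(I-U)x-(I-U)y,\,x-y\rangle\ge\tfrac12\|(I-U)x-(I-U)y\|^2.\tag{2.3}$$

**Lemma 2.2** (demiclosedness; see [11]). *If $U:C\to C$ is nonexpansive, $y_n\in C$, $y_n\rightharpoonup y$, and $(I-U)y_n\to w$, then $(I-U)y=w$.*

**Lemma 2.3** (see [1, (3.25), (3.27), Lemma 2.2, and Proposition 3.1(c)]).

(a) *$\Phi_{s,t}$ is $(1-\beta s)$-Lipschitzian, and $G$ is $\beta$-strongly monotone.*

(b) *If $t$ is fixed and $x_{s,t}$ stays bounded as $s\to0$, then $x_{s,t}$ converges strongly to a point of $\operatorname{Fix}(W_t)$.*

The cited proposition assumes $\operatorname{Fix}(W_t)\neq\emptyset$. In (b) this is automatic by Lemma 2.2, since $\|x_{s,t}-W_tx_{s,t}\|=O(s)$.

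**Lemma 2.4** (see [12]). *Let $a_n,e_n\ge0$ and $\sigma_n\in(0,1)$ satisfy $a_{n+1}\le(1-\sigma_n)a_n+e_n$. If $\sum\sigma_n=\infty$ and $\sum e_n<\infty$, then $a_n\to0$.*

The last lemma collects the properties of $c$ that we need.

**Lemma 2.5.**

(a) *If $J=[p,q]$ and $m=\lfloor(p+q)/2\rfloor$, then $c(J)=\sum_{n\in J}|t_n-t_m|$ and $|J|s_m\le2s(J)$.*

(b) *If $I_1,\dots,I_r$ are disjoint subintervals of $J$, then $\sum_i c(I_i)\le c(J)$.*

(c) *If (C2) holds, the partition can be chosen with $s(J_k)\le3$ for all $k$.*

(d) *Suppose that $\sum t_n=\infty$ and (C2) fails. Given $N\in\mathbb N$ and $R,\varepsilon>0$, there are, arbitrarily far to the right, $N$ consecutive intervals, each with $c\ge R$, whose union $E$ satisfies $s(E)\le\varepsilon$.*

*Proof.* The number $t_m$ is a median of $(t_n)_{n\in J}$, and $s_n\ge s_m$ for at least half of the indices in $J$. This gives (a). Part (b) follows from the definition of $c$.

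For (c), cut every $J_k$ with $s(J_k)>3$ into intervals $I$ with $1\le s(I)\le3$. By (b), $c$ remains bounded. Any $M$ consecutive members of the new partition either are consecutive members of the old one or include an interval with $s(I)\ge1$.

For (d), fix $p\le p'$. By (a) and $t_n\to0$, we have $\liminf_{q\to\infty}c([p,q])\ge\sum_{n=p}^{p'}t_n$. Hence $c([p,q])\to\infty$ as $q\to\infty$. Adding one index raises $c$ by at most $1$, so $\mathbb N$ has a partition into consecutive intervals with $1\le c(J_k)\le2$.

Take $M=N\lceil R\rceil$. Since (C2) fails, $s(J_{k+1}\cup\dots\cup J_{k+M})\le\varepsilon$ for arbitrarily large $k$. Merge these intervals in groups of $\lceil R\rceil$ and use (b). □

## 3. Approximation Methods and Convergence Results

We abbreviate $W_{t_n}$ to $W_n$ and $\Phi_{s_n,t_n}$ to $\Phi_n$. Constants implied by $O(\cdot)$ may depend on the problem, the parameter sequences, and $x_1$, but not on running indices.

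For convergence we need only the following consequence of (A):

$$\text{there are } z_n\in C \text{ with } z_n\to x^* \text{ and } \|z_n-W_nz_n\|=o(s_n).\tag{A*}$$

**Theorem 3.1.** *Let the parameters be admissible, and let* (A\*) *hold. Then, for every $x_1\in C$, the sequence (1.3) converges strongly to the solution $x^*$ of the THVIP (1.2).*

*Proof.* Take $J_k$ and $M$ as in (C2), with $s(J_k)\le3$. Put $c_0=\sup_kc(J_k)$ and $E_j=J_{(j-1)M+1}\cup\dots\cup J_{jM}$. Then $\delta\le s(E_j)\le3M$ for some $\delta>0$.

Let $m_k$ be the middle index of $J_k$ from Lemma 2.5(a). For $n\in J_k$, set

$$\bar t_n=t_{m_k},\qquad\bar z_n=z_{m_k},\qquad d_n=s_n+s_{m_k}+|t_n-\bar t_n|.$$

Then $\sum_{n\in J_k}d_n\le9+c_0$. Moreover, $\bar z_n\to x^*$, so $V\bar z_n-T\bar z_n\to-Bx^*$. Thus (A\*) gives

$$\begin{aligned}W_n\bar z_n-\bar z_n&=(W_{\bar t_n}\bar z_n-\bar z_n)+(t_n-\bar t_n)(V\bar z_n-T\bar z_n)\\&=(\bar t_n-t_n)Bx^*+o(d_n).\end{aligned}\tag{3.1}$$

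*Step 1: boundedness.* By (3.1), $\|\Phi_n\bar z_n-\bar z_n\|=O(d_n)$. Hence $a_n=\|x_n-\bar z_n\|$ satisfies

$$a_{n+1}\le(1-\beta s_n)a_n+O(d_n)+\|\bar z_{n+1}-\bar z_n\|.$$

The last term is nonzero for at most $M$ indices in $E_j$. So the sum of the last two terms over $E_j$ is bounded by a constant $K$ independent of $j$. With $p_j=\min E_j$, we obtain

$$a_{p_{j+1}}\le e^{-\beta\delta}a_{p_j}+K,\qquad a_n\le a_{p_j}+K\quad(n\in E_j).$$

Therefore $\{x_n\}$ is bounded.

*Step 2: weak cluster points.* Boundedness and Lemma 2.3(a) yield

$$\|x_{n+2}-x_{n+1}\|\le(1-\beta s_{n+1})\|x_{n+1}-x_n\|+O(s_n-s_{n+1}+t_n-t_{n+1}).$$

By Lemma 2.4, $x_{n+1}-x_n\to0$. Since $x_{n+1}-W_nx_n=O(s_n)$ and $W_nx_n-Tx_n=O(t_n)$, it follows that

$$x_n-W_nx_n\to0,\qquad x_n-Tx_n\to0.\tag{3.2}$$

By Lemma 2.2, all weak cluster points of $\{x_n\}$ lie in $\operatorname{Fix}(T)$.

Introduce the bounded sequences

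$$\begin{aligned}u_n&=\|x_n-x^*\|^2,&\Gamma_n&=\langle Gx_n,x_n-x^*\rangle,\\ \Lambda_n&=\langle Bx_n,x_n-x^*\rangle,&\ell_n&=\langle Bx^*,x_n-x^*\rangle.\end{aligned}$$

From (2.3) and $x^*\in S$, we get

$$\Lambda_n\ge\ell_n+\tfrac12\|Bx_n-Bx^*\|^2,\qquad\liminf_{n\to\infty}\ell_n\ge0.\tag{3.3}$$

Suppose that $\Lambda_n\to0$ and $x_n\rightharpoonup y$ along a subsequence. Along it, (3.3) gives $\ell_n\to0$ and $Bx_n\to Bx^*$. Hence $\langle Bx^*,y-x^*\rangle=0$, and $By=Bx^*$ by Lemma 2.2. For $z\in\operatorname{Fix}(T)$, we then have $\langle By,z-y\rangle=\langle Bx^*,z-x^*\rangle\ge0$. So $y\in S$.

Consequently, for each $\varepsilon>0$ there is $K_\varepsilon\ge0$ such that

$$\langle Gx^*,x^*-x_n\rangle\le\varepsilon+K_\varepsilon|\Lambda_n|\quad\text{for all large }n.\tag{3.4}$$

Otherwise, some subsequence would satisfy $\Lambda_n\to0$ and $\langle Gx^*,x^*-x_n\rangle>\varepsilon$. Any of its weak cluster points would contradict (1.2).

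*Step 3: two estimates and their combination.* Write $x_{n+1}=P_C[W_nx_n-s_ng_n]$, where $g_n=\mu FW_nx_n-\gamma f(x_n)$. By (3.2), $g_n=Gx_n+o(1)$. For both $z=x^*$ and $z=\bar z_n$, expanding the square gives

$$\|x_{n+1}-z\|^2\le\|W_nx_n-z\|^2-2s_n\Gamma_n+o(s_n).\tag{3.5}$$

Put $Q_n=u_{n+1}-u_n+2s_n\Gamma_n$.

First take $z=x^*$. We have $\|Vx_n-x^*\|^2=u_n-2\Lambda_n+\|Bx_n\|^2$, so (2.1) gives

$$\|W_nx_n-x^*\|^2\le u_n-2t_n\Lambda_n+t_n\big(\|Bx_n\|^2-(1-t_n)\|Tx_n-Vx_n\|^2\big).$$

The bracket tends to zero by (3.2). Thus

$$Q_n\le-2t_n\Lambda_n+o(s_n+t_n).\tag{3.6}$$

Next take $z=\bar z_n$. By (2.2), (3.1), and (3.2),

$$\begin{aligned}\|W_nx_n-\bar z_n\|^2&\le\|x_n-\bar z_n\|^2+2\langle W_n\bar z_n-\bar z_n,\,W_nx_n-\bar z_n\rangle\\&=\|x_n-\bar z_n\|^2+2(\bar t_n-t_n)\ell_n+o(d_n).\end{aligned}$$

Inserting this in (3.5) and expanding both squares about $x^*$, we find

$$Q_n\le2\langle x_{n+1}-x_n,\bar z_n-x^*\rangle+2(\bar t_n-t_n)\ell_n+o(d_n).\tag{3.7}$$

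Let $\theta_n=\min\{1,t_n/\bar t_n\}$, and add $\theta_n$ times (3.7) to $1-\theta_n$ times (3.6). There are two cases.

- If $t_n\ge\bar t_n$, then $\theta_n=1$, and $(\bar t_n-t_n)\ell_n\le o(d_n)$ by (3.3).
- If $t_n<\bar t_n$, then $\theta_n(\bar t_n-t_n)=(1-\theta_n)t_n\le d_n$. The terms containing $\ell_n$ and $\Lambda_n$ add up to $2(1-\theta_n)t_n(\ell_n-\Lambda_n)\le0$.

In both cases,

$$Q_n\le2\theta_n\langle x_{n+1}-x_n,\bar z_n-x^*\rangle+o(d_n).$$

On $J_k$, the point $\bar z_n$ is constant and $\theta_n\in(0,1]$ is nonincreasing. For every interval $I\subset J_k$, summation by parts bounds $\|\sum_{n\in I}\theta_n(x_{n+1}-x_n)\|$ by the diameter of $\{x_n\}$. Since $\bar z_n\to x^*$ and $E_j$ consists of $M$ intervals $J_k$, there are positive numbers $\varepsilon_j\to0$ with

$$\sum_{n\in I}Q_n\le\varepsilon_j\quad\text{for every interval }I\subset E_j.\tag{3.8}$$

*Step 4: $\sum_{n\in J_k}s_n|\Lambda_n|\to0$.* Fix $R\ge1$ and put $l_k=\lceil R/t_{m_k}\rceil$. Cut $J_k$, from the left, into intervals $I_0,\dots,I_r$ of $l_k$ elements, the last possibly shorter. Then $t(I_i)\le R+1+c_0$. In particular, (C1) gives $s(I_0)\to0$ as $k\to\infty$.

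By (3.3), $|\Lambda_n|=\Lambda_n+o(1)$. Summing (3.6) over $I_i$ therefore gives, uniformly in $i$,

$$2\sum_{n\in I_i}t_n|\Lambda_n|\le\sup_n u_n+6\sup_n|\Gamma_n|+o(1)\qquad(k\to\infty).$$

Replacing $t_n$ by $t_{m_k}$ changes the sum by at most $c_0\sup_n|\Lambda_n|$. So there is a constant $K'$, independent of $R$, such that $t_{m_k}\sum_{n\in I_i}|\Lambda_n|\le K'$ for all $i$ once $k$ is large.

For $i\ge1$ and $n\in I_i$, monotonicity gives $s_n\le s(I_{i-1})/l_k$. Hence

$$\sum_{n\in J_k}s_n|\Lambda_n|\le s(I_0)\sup_n|\Lambda_n|+\frac{3K'}{R}.$$

Let $k\to\infty$, and then $R\to\infty$.

*Step 5: convergence.* Strong monotonicity gives $\Gamma_n\ge\beta u_n-\langle Gx^*,x^*-x_n\rangle$. By (3.4) and Step 4,

$$\sum_{n\in E_j}s_n\max\{0,\langle Gx^*,x^*-x_n\rangle\}\to0.$$

Together with (3.8), this yields positive numbers $\varepsilon_j'\to0$ such that

$$u_{q+1}-u_p+2\beta\sum_{n=p}^qs_nu_n\le\varepsilon_j'\quad\text{whenever }[p,q]\subset E_j.\tag{3.9}$$

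In particular, $u_{p_{j+1}}-\varepsilon_j'\le u_n\le u_{p_j}+\varepsilon_j'$ for $n\in E_j$. Using the lower bound in (3.9) with $[p,q]=E_j$, we get

$$(1+2\beta\delta)u_{p_{j+1}}\le u_{p_j}+(1+6M\beta)\varepsilon_j'.$$

Thus $u_{p_j}\to0$, and the upper bound gives $u_n\to0$. □

We now show that (C2) cannot be weakened. The construction uses two nearly parallel kinds of segments, which the sets $\operatorname{Fix}(W_t)$ contain in turn. Each passage of the iterates from one kind to the other and back moves them slightly along $S$. Alternating faces accumulating at a segment of $\mathbb R^3$ were used by Cominetti, Roshchina, and Williamson [13] to make an implicit curve oscillate. Here, by contrast, the implicit net has the correct iterated limit.

**Proposition 3.2.** *Suppose that $\sum t_n=\infty$ and (C2) fails. Let $H=C=\mathbb R^3$, $F=I$, $\mu=\gamma=1$, and $f\equiv(1,0,0)$. There are a proximal mapping $T$ and a translation $V$ satisfying (A) such that, whatever the starting point, (1.3) does not converge to $x^*$.*

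*Proof.* Denote the coordinate functions by $\xi,y,\zeta$. Put $e=(0,0,1)$ and $\lambda_n=t_n/(1-t_n)$.

*Step 1: the geometry.* Let $\delta_k=16^{-k}$. Divide $\mathbb N$ into consecutive groups $\mathcal G_k$ of $8\delta_k^{-2}$ integers, $k\geq1$. Choose a strictly decreasing sequence $\{\zeta_j\}$ with $2\delta_k<\zeta_j<3\delta_k$ for $j\in\mathcal G_k$, and set $\nu_j=\min_{i\ne j}|\zeta_i-\zeta_j|\in(0,\zeta_j)$.

On the compact convex set $D=\{0\le\xi\le2,\ 0\le y\le\zeta\le1\}$ define, for $j\in\mathcal G_k$,

$$\chi_j=\begin{cases}y,&j\text{ odd},\\ \max\{0,\delta_k\xi-y\},&j\text{ even},\end{cases}\qquad \psi_j=\max\{0,\ \zeta-\zeta_j+\nu_j\chi_j,\ 2(\zeta-\zeta_j)\}.$$

These functions are convex, with $0\le\chi_j\le1$ and $0\le\psi_j\le2$. Let $\Sigma_j\subset D$ be the segment consisting of the points $(r,0,\zeta_j)$ if $j$ is odd, and of the points $(r,\delta_kr,\zeta_j)$ if $j$ is even, where $0\le r\le2$. Both $\chi_j$ and $\psi_j$ vanish on $\Sigma_j$.

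*Step 2: the time intervals.* By Lemma 2.5(d), we can choose intervals $I_1<I_2<\cdots$ with the following properties.

- For $j\in\mathcal G_k$, the interval $I_j$ is the union of two consecutive intervals, each with $c\ge1/(\nu_j\delta_k^2)$.
- The set $E_k=\bigcup_{j\in\mathcal G_k}I_j$ is an interval, $s(E_k)\le\delta_k^2$, and $t_n\le\delta_k^2$ on $E_k$.

Put $\alpha_j=\lambda_{\min I_j}$. These numbers decrease strictly to zero, and $\lambda_n\in[\alpha_{j+1},\alpha_j]$ for $n\in I_j$. On $[\alpha_{j+1},\alpha_j]$, define

$$\Delta_j(\lambda)=\min\{\lambda-\alpha_{j+1},\ \alpha_j-\lambda\}.$$

Since $\{\lambda_n\}$ is monotone, on one of the two parts of $I_j$ it stays in a single closed half of $[\alpha_{j+1},\alpha_j]$. On that part, $\Delta_j(\lambda_n)$ is the distance from $\lambda_n$ to a fixed endpoint. The map $t\mapsto t/(1-t)$ does not decrease distances, so

$$\sum_{n\in I_j}\Delta_j(\lambda_n)\ge\frac1{\nu_j\delta_k^2}\qquad(j\in\mathcal G_k).\tag{3.10}$$

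*Step 3: the mappings.* Define

$$\varphi=\sum_{j\ge1}\frac{\alpha_j-\alpha_{j+1}}2\,\psi_j\ \text{ on }D,\qquad\varphi=+\infty\ \text{ outside }D.$$

The series converges uniformly, so $\varphi$ is proper, convex, and lower semicontinuous. Let $T=\operatorname{prox}_\varphi$ and $Vx=x+e$. Recall that $T$ is nonexpansive, that $p=Tx$ means $x-p\in\partial\varphi(p)$, and that $\operatorname{Fix}(T)=\operatorname{Argmin}\varphi$.

On $D$, the function $\varphi$ vanishes where $\zeta=0$ and is positive elsewhere. Hence $\operatorname{Fix}(T)=[0,2]\times\{(0,0)\}$. This segment is orthogonal to $e$, so $S=\operatorname{Fix}(T)$ and $x^*=(1,0,0)$.

For $\lambda=t/(1-t)$, put $\varphi_\lambda=\varphi-\lambda\zeta$. Then

$$Tx=\operatorname{prox}_{\varphi_\lambda}(x-\lambda e),\qquad W_tx-\lambda e=t(x-\lambda e)+(1-t)Tx.\tag{3.11}$$

Thus $\operatorname{Fix}(W_t)=\lambda e+\operatorname{Argmin}\varphi_\lambda$, which is nonempty because $D$ is compact.

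We claim that, for $p\in D$, $z\in\Sigma_j$, and $\lambda\in[\alpha_{j+1},\alpha_j]$,

$$\varphi_\lambda(p)-\varphi_\lambda(z)\ge\nu_j\Delta_j(\lambda)\chi_j(p).\tag{3.12}$$

Write $u=\zeta(p)-\zeta_j$, $h=(\alpha_j-\alpha_{j+1})/2$, and $\lambda=\alpha_{j+1}+\theta h$ with $\theta\in[0,2]$. By the choice of the numbers $\nu_i$, we have $\psi_i(z)=0$ for $i\le j$ and $\psi_i(z)=2(\zeta_j-\zeta_i)$ for $i>j$. Hence $\psi_i(p)-\psi_i(z)$ is at least $0$ for $i<j$ and at least $2u$ for $i>j$. It follows that

$$\varphi_\lambda(p)-\varphi_\lambda(z)\ge h\big(\psi_j(p)-\theta u\big).$$

If $\theta\le1$, use $\psi_j(p)\ge\theta(u+\nu_j\chi_j(p))$. If $\theta\ge1$, use $\psi_j(p)\ge(2-\theta)(u+\nu_j\chi_j(p))+2(\theta-1)u$. In both cases we obtain (3.12).

In particular, $\lambda e+\Sigma_j\subset\operatorname{Fix}(W_t)$ when $\lambda\in[\alpha_{j+1},\alpha_j]$. Since $\Sigma_j$ tends to $S$ in the Hausdorff metric, (A) holds.

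*Step 4: the iterates oscillate.* Assume, for a contradiction, that $x_n\to x^*$. Put $p_n=Tx_n$ and $\tilde x_n=x_n-\lambda_ne$. Then $p_n\to x^*$, and (3.11) gives

$$\tilde x_{n+1}=t_n\tilde x_n+(1-t_n)p_n+O(s_n+\lambda_n-\lambda_{n+1}).$$

Let $j\in\mathcal G_k$, $n\in I_j$, and $z\in\Sigma_j$. Since $\tilde x_n-p_n\in\partial\varphi_{\lambda_n}(p_n)$,

$$\|p_n-z\|^2\le\|\tilde x_n-z\|^2-2\big(\varphi_{\lambda_n}(p_n)-\varphi_{\lambda_n}(z)\big).$$

Using (3.12), convexity of the squared norm, and $t_n\le1/2$, we obtain

$$\nu_j\Delta_j(\lambda_n)\chi_j(p_n)\le\|\tilde x_n-z\|^2-\|\tilde x_{n+1}-z\|^2+O(s_n+\lambda_n-\lambda_{n+1}).$$

The sum of the right side over $I_j$ is bounded independently of $j$. By (3.10), there is $n_j\in I_j$ with $\chi_j(p_{n_j})=O(\delta_k^2)$.

We also have $\xi(p_n)\to1$, and $x_{n+1}-p_n=O(s_n+t_n)=O(\delta_k^2)$ on $E_k$. Therefore, for large $k$ and every odd $j\in\mathcal G_k$,

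$$y(x_{n_j+1})\le\delta_k/4,\qquad y(x_{n_{j+1}+1})\ge\delta_k/2.$$

Let $i$ be the last index in $[n_j+1,n_{j+1}]$ with $y(x_i)\le\delta_k/4$, and put $L_j=[i,n_{j+1}]$. These $4\delta_k^{-2}$ intervals are disjoint and lie in $E_k$. On each of them $y(x_{n+1})>\delta_k/4$. So, for large $k$,

$$\sum_{n\in L_j}y(x_{n+1}-x_n)\ge\frac{\delta_k}4,\qquad y(p_n)>\frac{\delta_k}8=2\delta_{k+1}\quad(n\in L_j).\tag{3.13}$$

*Step 5: the oscillation causes a drift.* Put $v_0=(1,0,0)$ and $v_k=(1,\delta_k,0)$. Let $p\in D$ with $\xi(p)>0$. A small step from $p$ in the direction $-v_0$ stays in $D$, preserves $\zeta$, and increases no $\chi_j$. Hence it does not increase $\varphi$.

If also $y(p)>2\delta_{k+1}$, the same holds for the direction $-v_k$. Indeed, $y$ decreases, $\delta_l\xi-y$ does not increase for $l\le k$, and $\delta_l\xi-y\le2\delta_{k+1}-y$ stays negative for all $l>k$.

Let $k$ be large. Since $x_n-p_n\in\partial\varphi(p_n)$, we conclude that $\langle x_n-p_n,v_0\rangle\ge0$ on $E_k$ and that $\langle x_n-p_n,v_k\rangle\ge0$ on each $L_j$. Now

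$$x_{n+1}-x_n=-(1-t_n)(x_n-p_n)+t_ne+O(s_n),$$

and $e$ is orthogonal to $v_0$ and $v_k$. Thus

$$\begin{aligned}\xi(x_{n+1}-x_n)&\le O(s_n)&&(n\in E_k),\\ \xi(x_{n+1}-x_n)&\le-\delta_k\,y(x_{n+1}-x_n)+O(s_n)&&(n\in L_j).\end{aligned}$$

Summing over $E_k$ and using (3.13), we get

$$\sum_{n\in E_k}\xi(x_{n+1}-x_n)\le-4\delta_k^{-2}\cdot\frac{\delta_k^2}4+O(\delta_k^2)=-1+o(1).$$

The left side telescopes and tends to zero, because $\{x_n\}$ converges. This is a contradiction. □

We can now prove the main result.

**Theorem 3.3.** *For nonincreasing null sequences $\{s_n\}$ and $\{t_n\}$ in $(0,1)$, the following statements are equivalent.*

(a) *Conditions (C1) and (C2) hold.*

(b) *For every THVIP (1.2) satisfying (A), in every real Hilbert space, and for every $x_1\in C$, the sequence (1.3) converges strongly to $x^*$.*

(c) *Statement (b) holds for the problems in which $H=C=\mathbb R^3$, $F=I$, $\mu=\gamma=1$, $f$ is constant, and $T,V$ are proximal mappings.*

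*Proof.* Theorem 3.1 shows that (a) implies (b), and (b) clearly implies (c). Assume (c).

First take $T=V=I$ and $f=0$. Then (A) holds, $x^*=0$, and $x_{n+1}=(1-s_n)x_n$. Hence $\sum s_n=\infty$.

Next take $T=I$, $V=0$, and $f\equiv e$, a unit vector. Then $S=\operatorname{Fix}(W_t)=\{0\}$, so $r_n=\langle x_n,e\rangle\to0$. The recursion $r_{n+1}=s_n+(1-s_n)(1-t_n)r_n$ gives

$$s_n=r_{n+1}-r_n+o(s_n+t_n).$$

Summing over intervals $I_k$ with $\min I_k\to\infty$, we get $s(I_k)\le o(1)\big(1+s(I_k)+t(I_k)\big)$. This proves (C1).

Condition (C1) and $\sum s_n=\infty$ force $\sum t_n=\infty$. A translation is the proximal mapping of a linear function, so Proposition 3.2 now gives (C2). □

For the usual parameter choices, the criterion takes a simple form.

**Corollary 3.4.**

(a) *The parameters are admissible if*

$$\sum s_n=\infty,\qquad s_n=o(t_n),\qquad t_n-t_{n+1}=O(s_n^2).\tag{3.14}$$

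(b) *If $\{t_n\}$ is convex and $\{1/s_{n+1}-1/s_n\}$ is bounded, then (3.14) is also necessary for admissibility.*

(c) *For $a,b>0$, the parameters $s_n=(n+1)^{-a}$, $t_n=(n+1)^{-b}$ are admissible if and only if $b<a\le(1+b)/2$.*

(d) *Let $\sum s_n=\infty$, and partition $\mathbb N$ into consecutive intervals with $s(J_k)\ge1$. Then the choice $t_n=\sqrt{s_{\min J_k}}$ for $n\in J_k$ is admissible.*

*Proof.* (a) Condition (C1) is clear. Partition $\mathbb N$ into intervals $J=[p,q]$ with $1\le s(J)\le2$. Since $(i-p+1)s_i\le s(J)$ for $i\in J$,

$$c(J)\le\sum_{n\in J}(t_n-t_q)=\sum_{i=p}^{q-1}(i-p+1)(t_i-t_{i+1})=O\big(s(J)^2\big).$$

So (C2) holds with $M=1$.

(b) Let the parameters be admissible, and let $1/s_{n+1}-1/s_n\le K$ for all $n$. Condition (C2) gives $\sum s_n=\infty$. On $I=[n,n+\lfloor1/s_n\rfloor]$ we have $s_i\ge s_n/(1+K)$. Hence $s(I)\ge1/(1+K)$, while $t(I)\le2t_n/s_n$. By (C1), $t_n/s_n\to\infty$.

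Take the partition of Lemma 2.5(c), let $\delta$ be the infimum in (C2), and let $n\in J_{k+M+1}$. One of the preceding $M$ intervals, say $J$, has $s(J)\ge\delta/M$. From $s_i/s_{i+1}\le1+Ks_i$ we obtain $s_i\le e^{3K(M+1)}s_n$ for $i\in J$. Thus $|J|\ge c_1/s_n$ for a constant $c_1>0$.

Put $p=\min J$ and $l=\lfloor|J|/2\rfloor$. Convexity of $\{t_n\}$ gives

$$c(J)\ge\sum_{i=p}^{p+l-1}(t_i-t_{i+l})\ge l^2(t_n-t_{n+1}).$$

Since $c(J)$ is bounded, $t_n-t_{n+1}=O(s_n^2)$.

(c) Both admissibility and the stated inequalities imply $a\le1$. For $a\le1$, parts (a) and (b) apply, and (3.14) reads $b<a$ and $2a\le1+b$.

(d) Here $c(J_k)=0$ and $s_n/t_n\le\sqrt{s_n}$. □

*Remark 3.5.* The classical path-following argument of Halpern [14] and Lions [15] passes from an implicit net to an explicit sequence when $|s_{n+1}-s_n|+|t_{n+1}-t_n|=o(s_n^2)$. Combined with convergence of the net along curves, it gives the sufficiency of the open range $b<a<(1+b)/2$. We claim no novelty for that range. The argument does not give the general criterion or its necessity.

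The choice $s_n=1/(n+1)$ illustrates the difference. By Corollary 3.4(b), no convex null sequence $\{t_n\}$ is then admissible, however slowly it decreases, because $t_n-t_{n+1}=O(s_n^2)$ forces $t_n=O(s_n)$. The step sequence in Corollary 3.4(d) is admissible.

The next theorem recovers [1, Theorem 3.3]. It also shows that the problems solved by all admissible parameters are exactly those solved by the iterated limit. For convergence of the net in the regime (c), compare [4, 5].

**Theorem 3.6.** *For a given THVIP (1.2), the following statements are equivalent.*

(a) *$\operatorname{Fix}(W_t)\ne\emptyset$ for small $t$, and $\operatorname{dist}(x^*,\operatorname{Fix}(W_t))\to0$ as $t\to0$.*

(b) *The sequence (1.3) converges strongly to $x^*$ for all admissible parameters and all $x_1\in C$.*

(c) *$x_{s,t}\to x^*$ as $t\to0$ and $s/t\to0$.*

(d) *The strong limit $x_t=\lim_{s\to0}x_{s,t}$ exists for small $t$, and $x_t\to x^*$ as $t\to0$.*

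*Proof.* Statement (a) implies (A\*) for all parameters, so (b) follows from Theorem 3.1.

Suppose that (c) fails. Then there are $\varepsilon>0$ and decreasing null sequences $\{s_k'\}$, $\{t_k'\}$ with $s_k'/t_k'\to0$ and $\|x_{s_k',t_k'}-x^*\|\ge\varepsilon$. Run (1.3) with $(s_n,t_n)=(s_k',t_k')$ on consecutive intervals $J_k$. By the contraction principle, $J_k$ can be taken so long that $s(J_k)\ge1$ and the last iterate produced on it is within $\varepsilon/2$ of $x_{s_k',t_k'}$. These parameters are admissible, so (b) fails.

Assume (c), and let $\varepsilon>0$. For each sufficiently small $t$, we have $\|x_{s,t}-x^*\|\le\varepsilon$ for all small $s$. By Lemma 2.3(b), $x_t$ exists and $\|x_t-x^*\|\le\varepsilon$. This proves (d).

Finally, (d) implies (a) because $x_t\in\operatorname{Fix}(W_t)$. □

Theorem 3.1 also applies to problems that violate (A). Fix $r_0>0$, put $K_0=4(\|Bx^*\|+r_0)$, and define

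$$\omega(\rho)=\sup\{\langle Bx^*,x^*-x\rangle:\ x\in C,\ \|x-x^*\|\le r_0,\ \|x-Tx\|\le\rho\}.$$

This function is nonnegative and nondecreasing. By weak compactness, Lemma 2.2, and (1.1), it tends to zero as $\rho\to0$.

**Corollary 3.7.** *Without assuming (A), let the parameters be admissible and satisfy $t_n\,\omega(K_0t_n)=o(s_n)$. Then (1.3) converges strongly to $x^*$. In particular:*

(a) *if $\operatorname{dist}(x,\operatorname{Fix}(T))\le K\|x-Tx\|^\theta$ for all $x\in C$ near $x^*$, with $K,\theta>0$, then all admissible parameters with $t_n^{1+\theta}=o(s_n)$ give convergence;*

(b) *every THVIP (1.2) is solved by (1.3) for some admissible parameters, which may depend on the problem.*

*Proof.* We verify (A\*). For $t=t_n\le1/2$ and $\lambda>0$, let $z=z(\lambda)\in C$ be the fixed point of the contraction $x\mapsto(\lambda x^*+W_tx)/(1+\lambda)$. It depends continuously on $\lambda$ and satisfies $(I-W_t)z=\lambda(x^*-z)$.

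Put $r=\|z-x^*\|$. Since $I-W_t$ is monotone and $(I-W_t)x^*=tBx^*$,

$$\lambda r^2\le t\langle Bx^*,x^*-z\rangle.$$

Hence $\|(I-W_t)z\|=\lambda r\le t\|Bx^*\|$, and $r\to0$ as $\lambda\to\infty$.

If $r\le r_0$, the identity $(1-t)(z-Tz)=(I-W_t)z-tBz$ gives $\|z-Tz\|\le K_0t$. Thus

$$r\le r_0\ \text{ and }\ \lambda\ge s_n\quad\Longrightarrow\quad r^2\le t_n\,\omega(K_0t_n)/s_n.$$

For large $n$ this excludes $r=r_0$. By continuity, $r<r_0$ for all $\lambda\ge s_n$. So $z_n=z(s_n)$ tends to $x^*$, and $\|z_n-W_nz_n\|=s_n\|z_n-x^*\|=o(s_n)$. Theorem 3.1 applies.

For (a), note that (1.1) gives $\langle Bx^*,x^*-x\rangle\le\|Bx^*\|\operatorname{dist}(x,\operatorname{Fix}(T))$. Hence $\omega(\rho)=O(\rho^\theta)$ if $r_0$ is small.

For (b), put $t_k'=2^{-k}$ and $s_k'=t_k'\min\{1,(\omega(K_0t_k')+t_k')^{1/2}\}$, and use the pair $(s_k',t_k')$ for $\lceil1/s_k'\rceil$ consecutive steps. □

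*Remark 3.8.* The results above improve [1, Theorem 3.3], and hence [3, Theorem 3.2], in the following respects.

(a) An iterated limit of solutions of implicit equations is replaced by one explicit sequence. Each step evaluates $T$, $V$, $F$, $f$, and $P_C$ once.

(b) In [1], a sequence $\{t_n\}$ matching $\{s_n\}$ comes from a diagonal argument and depends on the problem. For every nonincreasing null $\{s_n\}$ with divergent sum, Corollary 3.4(d) gives one $\{t_n\}$ that serves all problems satisfying (A).

(c) Theorem 3.3 identifies all nonincreasing null parameter pairs with this property. Its necessity part concerns the whole class of problems, so a particular problem may still be solved with inadmissible parameters. Nonmonotone parameters are not treated.

(d) Assumption (A) is weakened to (A\*), which concerns only the point $x^*$ and asks only for approximate fixed points.

(e) One theorem covers both (A) and the local Hölder error bounds, without assuming bounded iterates. For instance, $t_n=(n+2)^{-1/2}$ and $s_n=t_n/\log(n+2)$ give strong convergence under either hypothesis, whatever the Hölder exponent.
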